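# The Value-Set Relaxation: Where "Ignoring Delete Lists" Is Decidable for Linear Effects with Integer Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In STRIPS, ignoring delete lists means that whatever has been achieved remains available. Metric-FF carries this idea over to numeric variables by remembering their extreme values, and leaves open what happens when more values are remembered. Keeping all values is known to give an undecidable relaxation when constraints can be non-linear.

We classify the linear case for every set of integer coefficients permitted in effects, where 0 and ±1 are always permitted. With no further coefficient, relaxed plan existence is NP-complete. If the further coefficients are, up to sign, powers of one base, it is decidable in elementary time and EXPSPACE-hard. In every other case it is undecidable. The main result is the decision procedure. It handles sums of variables and cyclic assignments, and it permits rational coefficients as long as their product around each dependency cycle is, up to sign, a non-negative power of one integer. With both multiplication and division by an integer k ≥ 2, the problem is Ackermann-hard, and we leave its decidability open. The EXPSPACE and Ackermann bounds use the convention that the constraints of one condition must be satisfied by the same values.

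## 1. Introduction

Many successful planning heuristics rest on ignoring delete lists. In STRIPS, the relaxed tasks can be solved in polynomial time (Bylander, 1994). Applications often need numeric state variables as well, and with these plan existence is undecidable (Helmert, 2002). It therefore matters which numeric relaxations can be solved at all.

Hoffmann (2003) extended the relaxation to linear numeric tasks. His Metric-FF system in effect records the highest and the lowest value that each variable can reach. Interval relaxations continue this line of work (Aldinger, Mattmüller, & Göbelbecker, 2015; Scala, Haslum, Thiébaux, & Ramirez, 2016). Bounds lose all information about the values between them. If $x$ starts at 0 and can only be increased by 2, they consider the goal $x=7$ reachable.

Following a comment by David Smith, Hoffmann names the estimation of multiple values as an open alternative (his footnote 14). He also asks where the exact borders of his relaxation lie, and which cyclic assignments can be handled. We pursue these questions for the alternative in which a variable keeps every value it has been given. This is the accumulation semantics (Gregory, Long, Fox, & Beck, 2012; Aldinger et al., 2015), which we call the *value-set relaxation*. Aldinger et al. observe that it is undecidable in general, because non-linear constraints express Diophantine equations. That argument does not apply to linear tasks.

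For integer coefficients, the border turns out to be arithmetic. Addition and subtraction give an NP-complete problem. With doubling as well, the problem becomes EXPSPACE-hard but stays decidable. With doubling and tripling it is undecidable. In general, the relaxation is decidable exactly when the non-zero coefficients are, up to sign, powers of one base.

The difficulty in the decidable case comes from effects that add variables to each other. For a single register with finite control, reachability is PSPACE-complete under integer affine updates (Finkel, Göller, & Haase, 2013; Jaax & Kiefer, 2020). When all multipliers are powers of $q$, the reachable values have regular base-$q$ expansions (Cadilhac, Chistikov, & Zetzsche, 2020). With sums, we get recursively defined sets of the kind introduced by Klarner and Rado (1974). A value is then derived by a tree, unboundedly many branches can contribute to the same digit, and the expansions need not be regular.

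We show that there are two kinds of branches. Those of the first kind are so flexible that boundedly many of them produce everything that more could produce. Those of the second kind contribute at only boundedly many digit positions, and can be stored in the counters of a Petri net.

Section 2 gives the notation. Section 3 defines the relaxation and states the classification. Section 4 solves relaxed tasks, and Section 5 gives the lower bounds. Section 6 concludes. Further related work is mentioned where it is used, and the longer proofs are in an appendix.

## 2. Numeric State Variables

A *linear task* $(V,P,A,I,G)$ consists of numeric variables, propositions, actions, an initial state, and a goal condition. A state specifies the true propositions and a rational value for each variable.

An *expression* has the form $c+\sum_v k_v v$, with rational $c$ and $k_v$ written in binary. A *constraint* compares an expression to 0 using $<,\le,=,\ge$ or $>$. A *condition* is a set of propositions and constraints. An action has a precondition, an add list, a delete list, and effects $v:=exp$ on distinct variables. We rewrite += and −= effects, and multiplication or division by a constant, into this form. The numbers $k_v$ that occur in effects are the *effect coefficients*.

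**Definition 1** *The* dependency graph *of a linear task has an edge from $v$ to $w$, labelled $k$, for each effect on $v$ in which $w$ has coefficient $k\neq0$. The* gain *of a cycle is the product of its labels. The task is* single-base *if there is an integer $q\ge2$ such that every simple cycle has gain $\pm q^j$ for some $j\ge0$.*

For example, $v$ += 1 gives a cycle of gain 1. Coefficients that lie on no cycle are unrestricted.

We let $\mathbb N$ include 0. For sets of numbers, $M+M'$ and $kM$ are defined elementwise. We write $M^{\oplus m}$ for the sum of $m$ copies of $M$, and $M^*$ for $\bigcup_{m\ge0}M^{\oplus m}$. Note that $2M$ and $M^{\oplus2}$ differ. A time bound is *elementary* if it is a tower of exponentials of fixed height.

## 3. Relaxing Numeric State Variables to Value Sets

We first define the relaxation and state the classification. We then remove the planning aspects that do not affect its complexity.

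### 3.1 The Relaxation and Its Borders

**Definition 2** *Assume a linear task. A* relaxed state *consists of a set of propositions and a non-empty set $S_v$ of values for each variable $v$. A* selection *picks one value from each $S_v$. A condition holds if its propositions are present and some selection satisfies all its constraints.*

*An action whose precondition holds can be applied. This adds its add list and, for each effect $v:=exp$, adds to $S_v$ the values of $exp$ under all selections. A* relaxed plan *leads from $I$, with singleton value sets, to a relaxed state in which $G$ holds.*

As in Metric-FF, preconditions enable actions but do not restrict the values that their effects use. Every plan is a relaxed plan, because the real values always form a selection. In the initial state, a condition holds in the relaxation if and only if it really holds. These are Hoffmann's *admissibility* and *basic informedness*. It remains to determine the cost of solving the relaxation.

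**Definition 3** *For $K\subseteq\mathbb Q$, VS-RPLANSAT$(K)$ is the problem of deciding whether a linear task with all effect coefficients in $K\cup\{0,1,-1\}$ has a relaxed plan.*

Initial values, additive constants, and the coefficients in constraints are arbitrary rationals.

**Theorem 1** *Assume $K\subseteq\mathbb Z$, and let $K'=\{|k| : k\in K\}\setminus\{0,1\}$.*

1. *If $K'$ is empty, VS-RPLANSAT$(K)$ is NP-complete.*
2. *If $K'$ is non-empty and consists of powers of one integer, VS-RPLANSAT$(K)$ is decidable in elementary time and EXPSPACE-hard.*
3. *Otherwise, VS-RPLANSAT$(K)$ is undecidable.*

Part 1 is Proposition 2 below. Part 2 follows from Theorems 2 and 3. For part 3, recall that every integer above 1 is a power of a unique integer that is not a perfect power. If these roots differ for $a,b\in K'$, then $a$ and $b$ are *multiplicatively independent*: $a^i=b^j$ implies $i=j=0$. Theorem 4 then applies.

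One could instead let each constraint of a condition use its own selection. Our upper bounds also hold under that convention, by checking the constraints one at a time. So do NP-hardness and undecidability, whose proofs use a single constraint. The border of decidability is thus the same.

### 3.2 Value Grammars

**Definition 4** *A* value grammar *is a finite set of rules*
$$X\to c+k_1Y_1+\dots+k_rY_r\qquad(r\ge0),$$
*where $X$ and the $Y_i$ are nonterminals, $c$ is rational, and the $k_i$ are non-zero rationals. The set $L(X)$ contains the values of the finite derivation trees with root $X$. A* query *asks whether a system of linear constraints has a solution with $x_j\in L(X_j)$, for given nonterminals $X_1,\dots,X_m$.*

Different occurrences of a nonterminal are derived independently. We discard nonterminals with empty value sets, together with the rules that use them. Dependency graphs and single-base grammars are defined as for tasks.

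**Proposition 1** *(a) Relaxed plan existence can be decided in polynomial time using queries to grammars whose rules are initial values and effects of the task. It can also be verified by guessing polynomially many such queries that must all be answered positively.*

*(b) A query reduces in polynomial time to relaxed plan existence in a task without propositions or preconditions. Its goal consists of the query's constraints, and its non-zero effect coefficients are 1 and those of the grammar.*

The reason is that an action, once applicable, can be repeated at will. The proof is in Appendix A.1.

## 4. Solving Relaxed Tasks

We begin with unit coefficients, where known tools suffice, and then treat single-base tasks.

### 4.1 Unit Coefficients

Negative coefficients can be removed in the manner of Hoffmann's inverted variables. For each $X$, introduce $\bar X$ with negated rules, so that $L(\bar X)=-L(X)$. Then replace each term $kY$ with $k<0$ by $|k|\bar Y$.

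**Proposition 2** *VS-RPLANSAT$(\emptyset)$ is NP-complete.*

**Proof:** After inversion, all coefficients are 1. The grammar is then context-free, with the constants as terminals. A value is a linear function of the terminal counts. These counts are described by an existential Presburger formula of polynomial size (Verma, Seidl, & Schwentick, 2005), and satisfiability of such formulae is in NP. Proposition 1(a) gives membership. For hardness, the rules $X_0\to-t$ and $X_i\to X_{i-1}\mid X_{i-1}+a_i$ express subset sum as $0\in L(X_m)$. □

### 4.2 Single-Base Tasks

**Theorem 2** *Relaxed plan existence for single-base linear tasks is decidable in elementary time.*

In this subsection and Appendix A.2, "compute" means "compute in elementary time". Proofs not given here are in that appendix. The first step makes the depth of a node in a derivation tree equal to its digit position. A grammar is *layered* if every rule has the form $X\to c+qY_1+\dots+qY_r$ with $c\in\mathbb Z$.

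**Lemma 1** *Assume a single-base grammar. One can compute a layered grammar that generates all its value sets, multiplied by a common positive integer.*

Fix a layered grammar with $n$ nonterminals. A *loop* at $X$ is a derivation tree with root $X$ in which one non-root leaf, also labelled $X$, is left open. It computes a map $x\mapsto q^kx+c$ with $k\ge1$. This map sends $L(X)$ into itself and has a unique rational fixed point.

**Definition 5** *A nonterminal is* rigid *if all its loops have the same fixed point. It is* thin *if it and all nonterminals reachable from it are rigid. Otherwise it is* thick.

Two loops with different fixed points allow an independent choice between two digits at every position of a suitable base. Sums of such numbers fill an arithmetic progression, which leads to the following.

**Lemma 2** *One can compute which nonterminals are thick. For each thick $X$, one can compute $N_X\ge2$, $c_X\in\mathbb Z$ and a finite $\Gamma_X\subseteq\mathbb Z$ such that*
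$$L(X)^{\oplus N_X}=c_X+\Gamma_X^*.$$

This parallels the result of Bell, Hare, and Shallit (2018) that a non-sparse automatic set with greatest common divisor 1 is an asymptotic additive basis. Cadilhac et al. (2020) likewise replace iterated cycles by progressions. Our sets need not be automatic, and we need an exact identity.

Thin nonterminals have a different description. Put $p=n!$ and $Q=q^p$.

**Definition 6** *A* pattern *$\pi$ is a finite rooted tree with a rational weight $c_u$ at each node $u$. It denotes the set*
$$[\pi]=\Big\{\sum_u c_uQ^{e(u)} \;:\; e(u)\in\mathbb N,\ e(\text{root})=0,\ e(\text{child})\ge e(\text{parent})\Big\}.$$

**Lemma 3** *For each thin $X$, one can compute finitely many patterns whose sets have union $L(X)$.*

We now read a derivation tree $p$ layers at a time. Lemma 2 keeps the number of pending thick nonterminals bounded, and Lemma 3 accounts for the others.

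**Lemma 4** *One can compute an integer $D\ge1$ and, for each nonterminal $S$, a finite automaton whose transitions are labelled by patterns with integer weights, such that $D\,L(S)$ is the union of the sets*
$$[\pi_0]+Q[\pi_1]+\dots+Q^{h-1}[\pi_{h-1}]$$
*over its accepting paths $\pi_0,\dots,\pi_{h-1}$. There is one accepting state. Its only transition is a self-loop labelled by a single node of weight 0.*

A *placement* of a path assigns a level $e(u)$ to each node of its patterns. The root of $\pi_i$ has level $i$, and no child has a smaller level than its parent. The value of the placement is $\sum c_uQ^{e(u)}$. Arbitrarily many nodes may share a level, which would cause unbounded carries. The next lemma removes this obstacle.

Let $s$ bound the number of nodes in a transition label, and let the integer $C$ bound the sum of its absolute weights. Put $B=s(1+Q(2C+1))$.

**Lemma 5** *For every placement of a path, there is a placement of the same path with the same value and at most $B$ nodes on each level.*

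**Proof:** A *cluster* is a maximal connected set of nodes on one level. Its weight is the sum of their weights. Among the placements with the given value, take one with the fewest clusters and, subject to that, the least sum of cluster levels.

Suppose that level $e$ has $Q+1$ clusters that contain no root and have the same weight. The parent of each has level at most $e-1$, and its other neighbours have level at least $e+1$. We may therefore move $Q$ of the clusters to level $e-1$ and one to level $e+1$. The value is unchanged, because
$$Q\cdot Q^{e-1}+Q^{e+1}=(Q+1)Q^e .$$
No cluster splits. Either some clusters merge, or the sum of cluster levels falls by $Q-1$. Both contradict our choice.

A level thus has at most one cluster with a root, and at most $Q$ others for each of the $2C+1$ possible weights. □

The nodes that still wait to be placed can be kept in counters. A *vector addition system with states* (VASS) is a finite automaton that increments and decrements counters. The counters start at 0 and may not become negative. Reachability of a control state is decidable in exponential space (Rackoff, 1978). Requiring the counters to be empty at the end would be far more expensive. We avoid that requirement by showing that surplus nodes can be merged.

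**Lemma 6** *For each nonterminal $S$, one can compute a VASS that works in rounds $e=0,1,\dots$ and outputs an integer $d_e$ with $|d_e|\le BC$ in each round. The sums $\sum_e d_eQ^e$ over the runs that end in an accepting control state are exactly the elements of $D\,L(S)$. Accepting runs can be extended by rounds with output 0.*

**Proof of Theorem 2:** By Proposition 1 and Lemma 1, it suffices to answer queries to a layered grammar. All values are now integers. Clear denominators, and turn inequalities into equations using slack variables in $\mathbb N$. This set is generated by $Z\to0$ and $Z\to i+qZ$ for $0\le i<q$. We obtain integer equations $\sum_j\lambda_{ij}x_j=c_i$.

Run the machines of Lemma 6, one for each $x_j$, in lockstep. For equation $i$, keep a carry that starts at $-Dc_i$. After round $e$, add $\sum_j\lambda_{ij}d_{j,e}$, require divisibility by $Q$, and divide by $Q$. The absolute value of the carry stays at most $|Dc_i|+BC\sum_j|\lambda_{ij}|$, so it fits in the finite control.

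The query has a solution if and only if a control state is reachable in which all machines accept and all carries are 0. The product VASS has elementary size, so Rackoff's bound completes the proof. □

## 5. Lower Bounds

We consider one base first, and then two.

### 5.1 One Base

The counters in our procedure reflect something real. The rules
$$Y\to0\mid QY\mid QY-1\mid QY-1+T,\qquad T\to1\mid QT$$
write digits $-1$, and let each of them pay for one later digit $+1$. This is a counter that may not become negative. In particular, value sets need not have regular expansions.

**Theorem 3** *Assume an integer $k$ with $|k|\ge2$. Then VS-RPLANSAT$(\{k\})$ is EXPSPACE-hard, and VS-RPLANSAT$(\{k,1/k\})$ is Ackermann-hard. Both hold for tasks without propositions or preconditions.*

The second statement rules out any primitive recursive algorithm. The restriction $j\ge0$ in Definition 1 is therefore necessary for the time bound in Theorem 2.

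### 5.2 Two Bases

With two bases $a$ and $b$, a term $a^xb^y$ marks a point in the plane. We let one derivation walk back and forth between two rays and mark each point at which it claims to touch a ray. Two other derivations can mark only points on the rays. Prime valuations show that the sums agree only if all the claims are true. This provides the zero tests for Minsky's (1967) transfer loops.

**Theorem 4** *Assume integers $a,b$ such that $|a|,|b|\ge2$ are multiplicatively independent. Then VS-RPLANSAT$(\{a,b\})$ is undecidable, even for tasks without propositions or preconditions and with the goal $v=0$.*

Both theorems are proved in Appendix A.3. A related undecidability result in low dimension is the recent one for mortality of 2×2 integer matrices (Quartz, Shevchenko, De Sterck, & Liu, 2026). Our proof does not use it.

## 6. Conclusion and Outlook

For linear effects with integer coefficients, keeping all values gives a decidable relaxation exactly when the coefficients share one base. Cyclic assignments and sums do not by themselves cause undecidability. The procedure establishes this border, but it is far too expensive to serve as a heuristic function.

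Several questions remain open:

- What is the exact complexity of the single-base case, between EXPSPACE and elementary time?
- Is the relaxation decidable with both doubling and halving? Our proof uses that every additive submonoid of $\mathbb Z$ is finitely generated, which fails for dyadic fractions.
- What happens with the coefficient $3/2$? Starting from an integer, the integer values generated by $X\to\frac32X\mid\frac32X-\frac12$ form an orbit of $x\mapsto\lfloor3x/2\rfloor$. A decision procedure would tell whether a given sequence of parities ever occurs in such an orbit.

## Appendix A. Proofs

The proofs are grouped into the translation to grammars, the decision procedure, and the lower bounds. The height of a tree is the number of nodes on a longest path from the root.

### A.1 Tasks and Grammars

**Proof of Proposition 1:** (a) For $A'\subseteq A$, form a grammar with a rule $X_v\to I(v)$ for each variable and a rule for each numeric effect in $A'$. Call a condition *$A'$-satisfiable* if its propositions are initial or added by $A'$, and its constraints have a solution with each $v\in L(X_v)$. This takes one query.

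A relaxed plan exists if and only if there are distinct actions $a_1,\dots,a_m$ such that the precondition of each $a_i$ is $\{a_1,\dots,a_{i-1}\}$-satisfiable and the goal is $\{a_1,\dots,a_m\}$-satisfiable. Given a relaxed plan, list its actions by first occurrence. Conversely, applicable actions remain applicable, and applying all of $A'$ for $h$ rounds produces every value with a tree of height at most $h$. So the listed actions, and then the goal, can be enabled in turn.

The list can be guessed. It can also be built greedily, because satisfiability is monotone in $A'$.

(b) Use copy rules $Y'\to Y$ so that no nonterminal occurs twice in one right hand side or in the query. Make each nonterminal a variable and each rule an action. Initialize the variable for $X$ with an element of $L(X)$. Such elements, with polynomially many bits, are found by repeatedly firing a rule that gives some nonterminal its first value. The values that the variable can accumulate are then exactly $L(X)$. □

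### A.2 The Decision Procedure

Negating all constants of a grammar negates all its value sets. This is what "by symmetry" refers to below. We need one auxiliary lemma.

**Lemma 7** *Assume a grammar with integer constants and positive integer coefficients, and a nonterminal $X$.*

*(a) One can compute whether $L(X)$ is bounded below. If so, one can compute its minimum, and otherwise a negative element. The symmetric statement holds for upper bounds.*

*(b) One can compute a finite $\Gamma\subseteq L(X)$ with $\Gamma^*=L(X)^*$.*

**Proof:** (a) Restrict the grammar to the nonterminals reachable from $X$, say $n$ of them. Let $\mu_h(Y)$ be the least value of a tree for $Y$ of height at most $h$. It is finite for $h\ge n$, and $\mu_h$ determines $\mu_{h+1}$. If $\mu_{n+1}=\mu_n$, these values are the minima.

Otherwise, some $Y$ has a tree of height $n+1$ with value below $\mu_n(Y)$. Take one with the fewest nodes. Some nonterminal $Z$ repeats on a path, with inner value $z$ and outer value $f(z)$, where $f$ is affine with positive integer slope. Cutting out the repetition must increase the value, so $f(z)<z$. Hence $f^j(z)\le z-j$ for all $j$. Inserting these values into a fixed tree for $X$ with an open leaf $Z$ shows that $L(X)$ is unbounded below and yields a negative element.

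(b) If $L(X)=\{0\}$, take $\Gamma=\emptyset$. Otherwise (a) gives a non-zero $a\in L(X)$, by symmetry positive. Annotating nonterminals with residues gives a grammar for each set $L(X)\cap(r+a\mathbb Z)$. Let $\Gamma$ contain $a$ and one element of each such non-empty set.

If $L(X)\subseteq\mathbb N$, choose the least elements. Every element of $L(X)$ is then a chosen one plus a non-negative multiple of $a$. Otherwise, also put a negative element into $\Gamma$. A submonoid of $\mathbb Z$ with elements of both signs is a group, so $\Gamma^*$ contains $a\mathbb Z$ and hence $L(X)$. □

**Proof of Lemma 1:** We first move all coefficients onto cycles. For each simple path $\sigma$ in the dependency graph, including the empty paths, introduce a nonterminal. Let $\lambda(\sigma)$ be the product of its labels. If $\sigma$ ends in $Y$, turn each rule $Y\to c+\sum k_iY_i$ into
$$\sigma\to\lambda(\sigma)c+\sum\kappa_i\sigma_i .$$
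If $Y_i$ is not on $\sigma$, then $\sigma_i$ extends $\sigma$ by the edge to $Y_i$, and $\kappa_i=1$. Otherwise $\sigma_i$ is the prefix of $\sigma$ that ends in $Y_i$, and $\kappa_i$ is the gain of the simple cycle just closed. In both cases $\lambda(\sigma)k_i=\kappa_i\lambda(\sigma_i)$. Induction on trees gives $L(\sigma)=\lambda(\sigma)L(Y)$, so the empty paths generate the original sets.

Multiply all constants by a common denominator. Remove signs as in Section 4.1, and split powers of $q$ using new nonterminals. All coefficients are now 1 or $q$.

Read the result as a context-free grammar whose terminals are the constants and the terms $qY$. For a multiset $\alpha$ of terminals, let $L(\alpha)$ be the sum of their value sets. By Parikh's theorem, the multisets derivable from $X$ form a finite union of sets $\alpha+\mathbb N\beta_1+\dots+\mathbb N\beta_t$. This union can be computed (see Esparza, Ganty, Kiefer, & Luttenberger, 2011). Thus $L(X)$ is the union of the sets
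$$L(\alpha)+L(\beta_1)^*+\dots+L(\beta_t)^* .$$

By Lemma 7(b), the starred part is a computable finite sum of sets $g\mathbb N$. The set $g\mathbb N$ is generated by
$$P_g\to0,\qquad P_g\to ig+qP_g\quad(0\le i<q).$$
Replace the rules for $X$ by the rules $X\to\alpha+\sum_gP_g$, and expand each $P_g$ once in all possible ways. The grammar is now layered. Its rules are valid for the old sets, so it generates no new values. It generates all old values, by induction on the largest number of edges with coefficient $q$ on a path of the old tree. □

**Proof of Lemma 2:** *Testing rigidity.* Fix $X$. For each $Y$, take the affine hull in $\mathbb Q$ of the values of its trees of height at most $h$. Also take the affine hull in $\mathbb Q^2$ of the pairs (slope, constant) of such trees with one open leaf $X$. For $Y=X$, include the trivial pair $(1,0)$.

The rules act affinely on these data, so the hulls for $h$ determine those for $h+1$. Together the hulls can grow at most $5n$ times. Having a given fixed point is an affine condition on a pair, and the trivial pair satisfies it. It therefore suffices to inspect loops of height at most $5n+1$.

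*Finding a progression.* Let $X$ be thick. It reaches some $Y$ with loops $f,g$ that have different fixed points. Then $fg$ and $gf$ have the same slope $\rho\ge2$ and different constants. Pick $y_0\in L(Y)$. The two maps send $y_0+z$ to $y_0+\alpha+\rho z$ and $y_0+\beta+\rho z$, with $\alpha\ne\beta$. Hence $M=L(Y)-y_0$ contains 0 and every sum $\sum_{i<h}\delta_i\rho^i$ with $\delta_i\in\{\alpha,\beta\}$.

By symmetry, assume $\alpha<\beta$ and $\beta>0$. Put $d=\beta-\alpha$ and $U_h=\sum_{i<h}\rho^i$. For $m\ge\rho-1$, every integer in $[0,mU_h]$ is a sum $\sum_{i<h}t_i\rho^i$ with $0\le t_i\le m$. If also $d\mid m$, it follows that $M^{\oplus m}$ contains all multiples of $d$ in $[m\alpha U_h,\,m\beta U_h]$.

Let $m_0=d\beta\rho$, and let $z\ge m_0\beta$ be a multiple of $d$. Choose $h\ge1$ maximal with $m_0\beta U_h\le z$. Let $m$ be the least multiple of $d$ with $m\beta U_h\ge z$. Since $U_{h+1}\le(\rho+1)U_h$, we have $m_0\le m\le(\rho+1)m_0$. Since $m\ge\beta$,
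$$z>(m-d)\beta U_h\ge m\alpha U_h .$$
Thus $z\in M^{\oplus m}\subseteq M^{\oplus(\rho+1)m_0}$. As $L(X)$ contains a non-constant affine image of $L(Y)$, a computable sum of copies of $L(X)$ contains a computable infinite arithmetic progression. By symmetry, assume that its difference is positive.

*Saturation.* Let $y=\min L(X)$ if this exists, and any element of $L(X)$ otherwise. Reusing the letters, put $M=L(X)-y$. We have $m$, $b$ and $d>0$ with $M^{\oplus m}\supseteq b+d\mathbb N$. After taking $d$ copies of this inclusion, we may assume $d\mid b$. Compute $\Gamma\subseteq M$ with $\Gamma^*=M^*$, and let $\gamma$ be the largest absolute value in $\Gamma$.

Take $z\in M^*$, written as a sum of elements of $\Gamma$. Repeatedly deleting blocks whose sum is divisible by $d$ leaves a sum $z'\equiv z\pmod d$ of at most $d$ elements.

- If $M$ is unbounded below, then $z-z'-da\in b+d\mathbb N$ for a sufficiently negative $a\in M$.
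- Otherwise $M\subseteq\mathbb N$. Then either $z-z'\in b+d\mathbb N$, or $z<b+d\gamma$. In the latter case $z$ is a sum of fewer than $b+d\gamma$ positive elements of $M$.

Since $0\in M$, in all cases $z\in M^{\oplus N}$ for $N=m+2d+|b|+d\gamma$. Therefore $L(X)^{\oplus N}=Ny+\Gamma^*$. □

**Proof of Lemma 3:** Finite unions of pattern sets include the rational constants. They are closed under sums, by identifying the roots and adding their weights, and under multiplication by a rational. They are also closed under $M\mapsto\bigcup_{e\ge0}Q^eM$, by adding a new root of weight 0.

Restrict the grammar to the nonterminals reachable from $X$, all of which are rigid. We use induction on their number, keeping $Q$ fixed. Deleting $X$ and the rules that mention it creates no new loops, so the hypothesis applies to what remains. Hence the set $L'$ of values of trees in which $X$ occurs only at the root is a finite union of pattern sets. If $X$ has no loop, we are done.

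Otherwise let $r$ be the common fixed point, and let $E$ be the set of lengths of closed walks at $X$ in the dependency graph, including 0. Splitting a tree at a deepest occurrence of $X$ gives
$$L(X)=r+\bigcup_{k\in E}q^k(L'-r).$$
Some positive element of $E$ is at most $n$ and so divides $p$. Thus $E=E_0+p\mathbb N$, where $E_0$ contains the least element of $E$ in each residue class modulo $p$. These elements are below $np$. The closure properties now give the claim. The recursion has depth at most $n$, and each stage forms sums with no more terms than a rule has, so the size is elementary. □

**Proof of Lemma 4:** We allow rational weights and multiply by a common denominator $D$ at the end. For thin $S$, Lemma 3 gives a two-state automaton. So let $S$ be thick.

Unfold the rules of the thick nonterminals to depth $p$, stopping at thin nonterminals. By Lemma 3, the thick sets are generated by finitely many rules
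$$X\to\pi+QY_1+\dots+QY_r,$$
where $\pi$ is a pattern and the $Y_i$ are thick. For each $g$ in some $\Gamma_X$, add a new symbol $P_g$ with rules $P_g\to0$ and $P_g\to ig+QP_g$ for $0\le i<Q$.

For a multiset $w$ of these symbols, let $L(w)$ be the sum of their value sets. We use two reductions:

- Replace $N_X$ copies of a thick $X$ by the constant $c_X$ and one $P_g$ for each $g\in\Gamma_X$.
- Replace two copies of $P_g$ by one.

Both are equalities of sets, the first by Lemma 2. The states of the automaton are the finitely many irreducible multisets. The initial state is $\{S\}$, and the accepting state is the empty multiset.

A transition from $w$ chooses a rule for every member. This gives a sum $\pi$ of patterns and a multiset $w'$. Reduce $w'$ to an irreducible $w''$, so that $L(w')=c+L(w'')$. The transition leads to $w''$ and has label $\pi+Qc$. Since $[\pi+Qc]+QL(w'')\subseteq L(w)$, accepting paths yield only values in $L(S)$.

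Conversely, given a value in $L(S)$, keep a derivation for each member of the current multiset and follow their top rules. After a reduction, the set equality provides derivations for the resulting symbols $P_g$ that preserve the total. Reductions introduce none of the original thick nonterminals, so these disappear after finitely many steps. Only distinct symbols $P_g$ then remain. No further reduction occurs, and their finite derivations lead to the accepting state. □

**Proof of Lemma 6:** The machine places nodes level by level. A *token* of type $u$ is an occurrence of a non-root pattern node $u$ whose parent has been placed. In round $e$, the machine takes one transition of the automaton and places the root of its label. It then places some tokens, up to $B$ nodes in total. Placing a node adds its weight to $d_e$ and creates a token for each child.

Choose $J\ge1$ with $Q^J\ge2B$. Tokens less than $J$ rounds old are kept in the finite control. At age $J$, a token moves to a counter for its type. The control records each counter's value modulo $Q-1$ and whether the counter has been used.

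When the machine places a token from a counter and the remaining value is divisible by $Q-1$, it may *close* that counter. The remaining tokens count as discarded, and any later attempt to change the counter blocks the run. The machine accepts at the end of a round if the automaton accepts, no young tokens remain, and every used counter is closed. This depends only on the control state.

*Completeness.* Follow a placement given by Lemma 5, and close each counter at its last decrement, when it is empty.

*Soundness.* Let $[u]$ be the set denoted by the subpattern at $u$, and put $T_b(u)=\bigcup_{e\ge b}Q^e[u]$. With each configuration, associate the sum of three parts:

- the value output so far;
- a set $T_b(u)$ for each pending token of type $u$ created in round $b$;
- $Q^i$ times the set described by the automaton from its current state, where $i$ transitions have been taken.

Initially this sum is $D\,L(S)$. On acceptance it contains just the output value. It suffices to show that no step enlarges it. For transitions and ordinary placements, this follows from the definitions.

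Consider closing counter $u$ in round $e$. Let $b_0,\dots,b_m$ be the creation rounds of the placed token and the discarded ones, so $Q-1$ divides $m$. Every $b_i$ is at most $e-J$, and each round creates at most $B$ tokens of type $u$. Hence
$$\sum_iQ^{b_i}\le2BQ^{e-J}\le Q^e .$$

As in the completion of a prefix code, choose $e_i\ge b_i$ with $\sum_iQ^{e_i}\le Q^e$ and this sum as large as possible. Let $j=\min_i e_i$. The deficit is divisible by $Q^j$ and by $Q-1$, hence by $(Q-1)Q^j$. If it were positive, we could raise an exponent $j$ by one. So $\sum_iQ^{e_i}=Q^e$, and
$$\sum_iT_{b_i}(u)\ \supseteq\ \sum_iQ^{e_i}[u]\ \supseteq\ Q^e[u].$$
The last set is exactly what the one placed token contributes. □

### A.3 Lower Bounds

By Proposition 1(b), it suffices to construct queries. Products of permitted coefficients can be realized by chains of rules. Since $-1$ is permitted, we may take $k$, $a$ and $b$ positive.

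**Proof of Theorem 3:** Take a VASS with counters $0,\dots,d-1$ in which each transition increments or decrements one counter. Reaching a given control state is EXPSPACE-hard (Lipton, 1976). Reaching it with all counters 0 is Ackermann-hard (Czerwiński & Orlikowski, 2021; Leroux, 2021).

Let $Q$ be the least power of $k$ above $4^d$. Encode an increment of counter $i$ by $4^i$ and a decrement by $2\cdot4^i$. For each transition from $s$ to $s'$ with code $c$, add $R_s\to c+QR_{s'}$. For the target state $s$, add $R_s\to0$. Let $Z\to0\mid QZ\mid1+QZ$, and let $Y$ be as in Section 5.1. The query is
$$x=\sum_i4^i(a_i+2b_i),\qquad b_i-a_i=y_i\quad(0\le i<d),$$
with $x\in L(R_{\text{initial}})$, $a_i,b_i\in L(Z)$ and $y_i\in L(Y)$.

The first equation has no carries in base $Q$. It says that $a_i$ and $b_i$ mark the positions of the increments and decrements of counter $i$ along a path to the target. If that path is a run, match each decrement with a distinct earlier increment. This shows $b_i-a_i\in L(Y)$.

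Conversely, an element of $L(Y)$ has the form $z-\sum_{l\in F}Q^l$. Here $z$ is a sum of powers $Q^e$, at most one for each $l\in F$, with $e\ge l$. The second equation becomes
$$b_i+\sum_{l\in F}Q^l=a_i+z .$$
Let $\mathrm{inc}_m$ and $\mathrm{dec}_m$ count the operations on counter $i$ before position $m$, and let $f_m=|F\cap[0,m)|$. Reduce both sides modulo $Q^m$. The left side has no carries, so its digit sum is $\mathrm{dec}_m+f_m$. The right side is congruent to a sum of at most $\mathrm{inc}_m+f_m$ powers of $Q$, and carrying and truncation never increase a digit sum. Thus $\mathrm{dec}_m\le\mathrm{inc}_m$ for all $m$, and the path is a run.

If $1/k$ is also permitted, add
$$Y'\to0\mid QY'\mid QY'-1+T',\qquad T'\to1\mid T'/Q,$$
and require $a_i-b_i\in L(Y')$. A run that ends with empty counters satisfies this, by the same matching. Conversely, the requirement gives $a_i+\sum_{l\in F'}Q^l=b_i+z'$, where $z'$ is a sum of $|F'|$ powers of $Q$ with integer exponents. Comparing total digit sums shows that there are no more increments than decrements. So every counter ends at 0. □

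**Proof of Theorem 4:** *The machine.* Store the two counters of a Minsky machine in one register $m=2^x3^y$, initially 1. For $c\in\{2,3\}$, an instruction either multiplies by $c$, or tests divisibility by $c$, divides if possible, and branches accordingly. Halting is undecidable (Minsky, 1967).

Let every instruction also multiply by 7, which does not affect the control flow. The machine is then a finite set of transitions
$$(s,\ \alpha_0+j\alpha)\ \longrightarrow\ (s',\ \beta_0+j\beta)\qquad(j\in\mathbb N).$$
The tuple $(\alpha_0,\alpha,\beta_0,\beta)$ is $(1,1,7c,7c)$ for multiplication, $(c,c,7,7)$ for division, and $(r,c,7r,7c)$ for a failed test with remainder $0<r<c$.

Put $u_0=(2,1)$ and $u_1=(1,2)$. Since $\beta_0>2\alpha_0$ and $\beta>2\alpha$, the vectors $\beta_0u_{1-i}-\alpha_0u_i$ and $\beta u_{1-i}-\alpha u_i$ have positive coordinates.

*The grammar.* By multiplicative independence, there are two primes dividing $ab$ such that the valuations of $a^xb^y$ at these primes determine $(x,y)$. Let $\mu$ exceed both valuations of $ab$. Put
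$$\varphi(x,y)=(a^xb^y)^\mu,\qquad\kappa_0=1,\qquad\kappa_1=ab .$$
For $i\in\{0,1\}$ and each transition $\tau$ as above, take the rules
$$\begin{aligned}
W_i&\to0\ \mid\ \varphi(u_i)W_i\ \mid\ \kappa_i+\varphi(u_i)W_i,\\
R_{s,i}&\to\varphi(\beta_0u_{1-i}-\alpha_0u_i)\,E_{\tau,i},\\
E_{\tau,i}&\to\varphi(\beta u_{1-i}-\alpha u_i)\,E_{\tau,i}\ \mid\ \kappa_{1-i}+R_{s',1-i},\\
R_{\text{halt},i}&\to0,\\
S&\to W_0+W_1-\varphi(u_0)R_{\text{initial},0}.
\end{aligned}$$
We show that $0\in L(S)$ if and only if the machine halts.

Call $\kappa_i\varphi(z)$ a term of *type* $i$. The values of $W_i$ are the finite sums of distinct terms $\kappa_i\varphi(mu_i)$ with $m\in\mathbb N$. A value of $\varphi(u_0)R_{\text{initial},0}$ belongs to a sequence of transitions that ends in the halting state, each with some choice of $j$. It equals $\sum_{t\ge1}\kappa_{i_t}\varphi(z_t)$, where $i_t=t\bmod2$, $z_0=u_0$, and
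$$z_{t+1}=z_t-(\alpha_0+j\alpha)u_{i_t}+(\beta_0+j\beta)u_{i_{t+1}} .$$
We call this the *walk sum*.

If $z_t=mu_{i_t}$, then $z_{t+1}$ is a multiple of $u_{i_{t+1}}$ exactly when $m=\alpha_0+j\alpha$. So the sequence is a real computation if and only if every $z_t$ is a multiple of $u_{i_t}$. In particular, if the machine halts, then $W_0$ and $W_1$ can reproduce the walk sum, and $0\in L(S)$.

*Soundness.* Assume a derivation of 0. Within each of the three sums, the valuations at both primes strictly increase from term to term. Indeed, each step raises the valuation of $\varphi$ by at least $\mu$, which exceeds that of $\kappa_1$. Moreover, terms of type 0 have valuations divisible by $\mu$, and terms of type 1 do not. Terms of different types therefore never have equal valuations.

Cancel every term of the walk sum that also occurs in $W_0$ or $W_1$, and suppose that some term of the walk sum remains. The remaining terms total 0, so at each prime the least valuation is attained at least twice. It can be attained only by the first remaining term of each sum. By the observation on types, it is attained by the first remaining walk term, say of type $i$, and the first remaining term of $W_i$.

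This is the same pair for both primes. By the choice of the primes, the two terms are equal, although all equal pairs were cancelled. This contradiction shows that every walk term occurs in the sum $W_i$ of its type. Every $z_t$ is thus a multiple of $u_{i_t}$, and the machine halts. □
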